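# Offline Stochastic Shortest Path from Arrivals Only: Survivorship Bias, Evaluation and Optimal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline stochastic shortest path (SSP), every logged trajectory ends at the goal. Existing theory accounts for this by assuming that the behavior policy is proper. We ask what happens if the trajectories end at the goal because all the others were discarded. Let $p$ be the true arrival probability of the behavior policy, and let $C$ be the concentrability of a target policy as it appears in the log. We show that the target arrives with probability at least $p^C$, and that $C$ is the best exponent on every instance. The worst-case bias of its cost has order $B\sqrt{C\log(1/p)}$, where $B$ bounds the cost-to-go.

If action probabilities are recorded, the bias can be removed. From $n$ arrivals, a pessimistic value iteration learns an optimal policy to relative error $O(\sqrt{S\bar C\bar T\log(SA/\delta)/n})$, with no burn-in and no dependence on $p$. Here $\bar C$ and $\bar T$ are the coverage and mean length of that policy's arriving trips. A lower bound matches this rate up to the logarithm. The trip length, which is absent from the known rate for complete logs, is therefore unavoidable.

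## 1 Introduction

Stochastic shortest path models tasks that continue until a goal is reached. Yin et al. (2022) began its offline study. Their learner receives $n$ trajectories of a behavior policy $\mu$, each running from the initial state to the goal. They measure the quality of the log by the ratio $C^\star=\max d^{\pi^\star}/d^\mu$ of expected visit counts, and obtain the leading error term $B_\star\sqrt{SC^\star/n}$.

In their model, the trajectories reach the goal because $\mu$ is proper. The same log can arise in another way: $\mu$ sometimes fails, and failed trips are not recorded. We will see that the logged states, actions and costs cannot distinguish these explanations. This leads to our question.

> If a log contains only the trips that arrived, what does its coverage certify, and can an optimal policy still be learned?

**Why consider logs of arrivals?** A table of completed deliveries omits the abandoned ones. A robot dataset often keeps only the episodes accepted by a success detector. A model fitted to such data contains no failures and overweights lucky transitions. Ordinary pessimism does not correct this, because its penalties vanish as the log grows and the bias does not.

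**Our contributions.**

- For evaluation, we give concentrability an exact operational meaning. It is the smallest exponent $C$ for which the log guarantees arrival probability $p^C$ (Theorem 3.1).
- We determine the worst-case bias in cost up to a constant (Theorem 3.2). It scales as the square root of the discarded fraction, even when $C=1$. Both upper bounds have finite-sample versions that are uniform over policies (Theorem 3.3).
- For learning, we show that arrivals with recorded propensities suffice under arbitrary stochastic dynamics. The guarantee is instance-dependent, multiplicative, and valid at every sample size (Theorem 4.1).
- We prove a matching minimax lower bound (Theorem 5.1). On its hard instances, complete logs give error $O(SC/n)$, while arrivals give $\Omega(\sqrt{SCT/n})$.

### 1.1 Related works

**Offline SSP and tabular RL.** The rates of Yin et al. (2022), Rashidinejad et al. (2021) and Li et al. (2024) require logged transitions drawn from the true kernel. Filtering on arrival violates this requirement. Kolobov et al. (2012) study planning with dead ends in a known model.

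**Learning from successes.** Conditioning on success is known to confuse good decisions with good luck (Levine, 2018; Paster et al., 2022). Imitating the successful trajectories nevertheless cannot lower the success probability. This idea goes back to Dayan and Hinton (1997). Russo (2026), the closest work, characterizes the improvement and shows that it can be negligible. The fact that there is no loss is the case of Theorem 3.1 in which the target imitates the log. Our theorem treats every covered policy and finds its exact exponent.

Brandfonbrener et al. (2022) prove near-optimality of return conditioning under near-deterministic dynamics and coverage of whole returns, at rate $n^{-1/4}$. Sarangi and Sinha (2026) study methods that also use the failures. Theorem 4.1 uses propensities instead, and needs neither determinism nor any failed trip. We know of no earlier minimax rate for tabular learning from arrivals.

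**Techniques.** We use two-fold subsampling (Li et al., 2024), the leave-one-out construction of Agarwal et al. (2020), and an unnormalized form of the $\chi^2$-robust mean (Duchi and Namkoong, 2019). We avoid a covering argument by testing a monotone equation at its crossing point, as in Catoni (2012). Zurek and Chen (2026) remove the covering costs of leave-one-out analysis for discounted and average-reward problems.

## 2 Problem setup

**SSP with lost trips.** There are $S$ states, $A$ actions, an initial state $s_0$ and an additional goal state $g$. Costs $c(s,a)\in[0,1]$ are deterministic and recorded. Each row $P_{s,a}=P(\cdot|s,a)$ is a *sub-probability* on the states and $g$. With the missing probability, the trip is killed. A trip *arrives* if it reaches $g$, and is *lost* if it is killed or runs forever. Its total cost is $Z$.

Policies are stationary. Let $h^\pi(s)$ be the arrival probability from $s$, and put $p^\pi=h^\pi(s_0)$. Write $\mathbb P^\pi$ for the law of a trip and $\mathbb P^\pi_{\rm arr}$ for its law given arrival. A *world* is a pair $(P,\mu)$ with $p^\mu>0$. We abbreviate
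$$h=h^\mu,\qquad p=p^\mu,\qquad \eta=\log(1/p).$$
A state, pair or transition is *logged* if it has positive probability of occurring under $\mathbb P^\mu_{\rm arr}$.

**The apparent model.** On logged pairs, let $h(s,a)=P_{s,a}h$ and define the Doob transform
$$Q(s'|s,a)=\frac{P(s'|s,a)h(s')}{h(s,a)},\qquad \nu(a|s)=\frac{\mu(a|s)h(s,a)}{h(s)}.\tag{1}$$
We call $(Q,\nu)$ the *apparent model*, and write $\mathbb Q^\pi$ for the law of a trip in $Q$. A world is *compatible* with $(Q,\nu)$ if this is its apparent model.

**Proposition 2.1.** *We have $\mathbb P^\mu_{\rm arr}=\mathbb Q^\nu$, and $\nu$ is proper in $Q$. Conversely, take any $k\ge0$ on logged pairs and put*
$$u(s)=1+\mathbb E^{Q,\nu}_s\sum_t k(s_t,a_t),\qquad u(g)=1,\qquad u(s,a)=k(s,a)+Q_{s,a}u.$$
*Then*
$$P_k(s'|s,a)=\frac{Q(s'|s,a)u(s')}{u(s,a)},\qquad \mu_k(a|s)=\frac{\nu(a|s)u(s,a)}{u(s)}\tag{2}$$
*is a compatible world with $p=1/u(s_0)$. It kills a trip at $(s,a)$ with probability $k(s,a)/u(s,a)$.*

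The choice $k=0$ gives a compatible world in which the behavior policy never fails. Properness therefore cannot be tested from the trips.

**Coverage.** A policy is *admissible* if it uses only logged pairs at logged states and reaches $g$ almost surely in $Q$. Its behavior elsewhere is arbitrary. Let $d^\pi(s)$, $d^\pi(s,a)$ and $d^\pi(s,a,s')$ be its expected counts in $Q$, and set
$$C(\pi)=\max_{(s,a)\text{ logged}}\frac{d^\pi(s,a)}{d^\nu(s,a)}.$$
This is the coefficient of Yin et al. (2022) for an analyst who takes the log at face value.

### 2.1 Assumptions

**Assumption 2.2 (Arrivals only).** The log consists of $n$ independent trips from $\mathbb P^\mu_{\rm arr}$.

**Assumption 2.3 (Recorded propensities).** Each action in the log is accompanied by its probability $\mu(a|s)$.

The first assumption holds throughout. The second is used only in Sections 4 and 5.

## 3 Off-Policy Evaluation from Arrivals

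In the apparent model, every admissible policy arrives surely. Our first result says how much of this conclusion is true.

**Theorem 3.1 (Arrival probability).** *Let $\pi$ be admissible. In every compatible world,*
$$p^\pi\ge e^{-C(\pi)\eta}=p^{\,C(\pi)}.\tag{3}$$
*For every apparent model and every admissible $\pi$,*
$$C(\pi)=\sup\Big\{\frac{\log p^\pi}{\log p}:\ \text{compatible worlds with }p<1\Big\}.$$
*Moreover, for every $C\ge1$ and $p\in(0,1)$, there are instances with $C(\pi)=C$ and $p^\pi$ arbitrarily close to $p^C$.*

**On safe improvement.** It follows that $\pi$ is at least as reliable as $\mu$ in every compatible world if and only if $d^\pi\le d^\nu$. With a fixed horizon, the two measures have equal mass, so only the imitation policy $\nu$ qualifies. In SSP the masses can differ. A policy that removes detours from the log can be much cheaper and still have $C(\pi)=1$.

We next compare the apparent cost $V^\pi_Q=\mathbb E_{\mathbb Q^\pi}Z$ with the true cost of an arriving trip, $V^\pi_{\rm arr}=\mathbb E_{\mathbb P^\pi_{\rm arr}}Z$.

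**Theorem 3.2 (Bias in cost).** *Let $\pi$ be admissible. Suppose that under both $\mathbb Q^\pi$ and $\mathbb P^\pi_{\rm arr}$, the expected remaining cost from every visited pair is at most $B$. Then*
$$|V^\pi_{\rm arr}-V_Q^\pi|\le B\sqrt{8C(\pi)\eta}.\tag{4}$$
*Conversely, let $C\ge1$ and $0<\eta\le1/(2C)$. There is an apparent model with $Z\le1$, a policy with $C(\pi)=C$, and a compatible world with $p=e^{-\eta}$ such that*
$$p^\pi=1,\qquad V^\pi_{\rm arr}-V^\pi_Q\ge\sqrt{C\eta}/102.$$
*Another compatible world with the same $p$ has $V^\pi_{\rm arr}=V^\pi_Q$.*

**On the square root.** By (3), the target is lost with probability at most $C\eta$. Its cost can be wrong by the much larger amount $\sqrt{C\eta}$, even when it is never lost. The two worlds in the theorem generate identically distributed logs. No estimator can remove this error, even with unlimited data and knowledge of $p$.

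For a finite log, let $N(s,a)$ be the counts, $N$ their total, and $\widehat Q$ the empirical kernel. Consider policies that use only observed pairs at observed states and reach $g$ almost surely in $\widehat Q$. Let $\widehat d^\pi$ be their expected counts in $\widehat Q$, and put $\widehat C(\pi)=\max n\widehat d^\pi(s,a)/N(s,a)$.

**Theorem 3.3 (Finite logs).** *With probability at least $1-\delta$, simultaneously for all such policies, $p^\pi\ge e^{-\widehat C(\pi)\eta_n}$ and (4) holds with $(\widehat Q,\widehat C,\eta_n)$ in place of $(Q,C,\eta)$. Here*
$$\eta_n=\eta+\frac{S^2A\log(N+1)+\log(1/\delta)}{n}.$$

**On certified planning.** Fix $C\ge1$. Minimize $\sum c\,d$ subject to the flow equations of $\widehat Q$ and the capacities $0\le d(s,a)\le CN(s,a)/n$. This linear program is feasible, since the counts of complete trips form a flow. The policy proportional to its solution has $\widehat d^\pi\le d$. On the event of Theorem 3.3, it arrives with probability at least $e^{-C\eta_n}$.

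## 4 Offline Learning from Arrivals

Without propensities, the most reliable policy is not identifiable. With one state and two actions leading to $g$, construction (2) can place all the risk on either action. We therefore adopt Assumption 2.3.

Fix $\lambda\ge0$. The objective is to maximize
$$J^\pi(s)=\mathbb E^\pi_s\big[e^{-\lambda Z}\mathbf 1\{\text{arrive}\}\big].$$
For $\lambda=0$ this is the arrival probability, and $\lambda>0$ also penalizes cost. Importance sampling (Precup et al., 2000) identifies $J^\pi(s_0)/p$ from arrivals, but its variance can be exponential in the trip length. We work with single transitions instead.

Let $\pi$ be deterministic with $J^\pi(s_0)>0$. Reweight its trips by $e^{-\lambda Z}\mathbf 1\{\text{arrive}\}/J^\pi(s_0)$, and let $\bar d^\pi$ be the expected counts under this *tilted law*. For $\lambda=0$, the tilted law is $\mathbb P^\pi_{\rm arr}$. With $0/0=0$, define
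$$\Gamma(\pi)=\sum_s\sqrt{\sum_{s'}\frac{\bar d^\pi(s,\pi(s),s')^2}{d^\nu(s,\pi(s),s')}},\qquad 
\bar C(\pi)=\max_{s,a,s'}\frac{\bar d^\pi(s,a,s')}{d^\nu(s,a,s')},\qquad 
\bar T(\pi)=\sum_s\bar d^\pi(s).$$
Cauchy–Schwarz gives $\Gamma\le\sqrt{S\bar C\bar T}$. When $\lambda=0$ and both policies are proper, $\bar C$ is the usual concentrability and $\bar T$ is the expected time to the goal.

The algorithm estimates the ratio $J^\pi/h$, which has no known upper bound. We therefore need a form of pessimism that is independent of scale. Let $\iota=\log(9SA/\delta)$. For $y\in[0,\infty)^m$, define
$$\Phi(y)=\frac1m\min\Big\{\sum_i(1-v_i)y_i:\ v\in[0,1]^m,\ \sum_iv_i^2\le6\iota\Big\},$$
with $\Phi=0$ if $m=0$. This is the sample mean after the most damaging deletion within a fixed budget. It is continuous, coordinatewise nondecreasing and positively homogeneous.

> **Algorithm 1: PVI-A (Pessimistic Value Iteration from Arrivals)**
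>
> 1. Split the log into two halves, taking $n$ even. In the first half, let $N_1(s)$ count the visits to $s$, and let $M_1(s)$ count the trips that visit $s$.
> 2. Set $m(s)=\lceil N_1(s)/6\rceil$ if $M_1(s)\ge32\iota$, and $m(s)=0$ otherwise. Reset $m(s)=0$ if the second half has fewer than $m(s)$ visits to $s$.
> 3. Let $(a_i,s_i')_{i\le m(s)}$ be the first $m(s)$ outcomes at $s$ in the second half. Define
> $$\widehat L_{s,a}z=\Phi\Big(\Big(\mathbf 1\{a_i=a\}\frac{e^{-\lambda c(s,a_i)}}{\mu(a_i|s)}z(s_i')\Big)_{i\le m(s)}\Big).$$
> 4. Hold $z(g)=1$ and start from $z=0$ elsewhere. Iterate $z(s)\leftarrow\max_a\widehat L_{s,a}z$ at all states simultaneously.
> 5. Output the limit $\widehat z$ and $\widehat\pi(s)\in\arg\max_a\widehat L_{s,a}\widehat z$. If the iteration diverges, output any policy.

**Theorem 4.1 (Offline learning).** *Fix a deterministic policy $\pi$ with $J^\pi(s_0)>0$, for instance an optimal one. For every even $n$, with probability at least $1-\delta$, the iteration converges and*
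$$\Big(1-51\,\Gamma(\pi)\sqrt{\iota/n}\Big)J^\pi(s_0)\ \le\ p\,\widehat z(s_0)\ \le\ J^{\widehat\pi}(s_0).$$
*In particular, the relative suboptimality is at most $51\sqrt{S\bar C(\pi)\bar T(\pi)\iota/n}$.*

**No burn-in and no prior parameters.** The bound has no higher-order term. The algorithm needs no knowledge of $p$, the coverage, the trip lengths or a minimum cost. Since the error is relative, the result remains informative when arrivals are very rare.

**On certification.** For $\lambda=0$, the number $\widehat z(s_0)$ is a lower confidence bound on the improvement factor $p^{\widehat\pi}/p$. It also gives $p\le1/\widehat z(s_0)$. With propensities, a log containing no failures can thus refute properness.

## 5 Minimax Lower Bound

**Theorem 5.1.** *Let $\lambda=0$, $S\ge2$, $A\ge3$, $C\ge4$, $T\ge3$ and $n\ge1$. For every learner, even one given $\mu$ and $p$, there is a world with $p\ge2/3$ and a deterministic policy $\pi^\star$ satisfying*
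$$p^{\pi^\star}=1,\qquad\bar C(\pi^\star)\le C,\qquad\bar T(\pi^\star)=T,$$
*such that, with probability at least $1/7$,*
$$p^{\pi^\star}-p^{\widehat\pi}\ge\frac1{84}\min\Big\{1,\sqrt{\frac{SCT}{n}}\Big\}.$$
*On the same family of worlds, $n$ unfiltered trips suffice for expected suboptimality at most $SC/n$.*

Hence PVI-A is minimax optimal, at constant confidence, up to a factor $O(\sqrt{\log(SA)})$. The factor $T$ has a simple source. A failed trip points to the action that caused it. Among arrivals, the same risk appears only as a small deficit in the frequency of that action, and random action selection adds noise at every step.

Our coefficient compares transitions, whereas the usual one compares state-action pairs. This is necessary.

**Proposition 5.2.** *Let $\lambda=0$. For every $n$, there are two worlds with two states whose optimal policies satisfy $\bar d^{\pi^\star}(s,a)\le4d^\nu(s,a)$ and $\bar T(\pi^\star)\le2$, such that every learner has expected suboptimality at least $1/4$ in one of them.*

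## 6 Sketch of the analysis

Evaluation rests on an entropy budget. Conditioning on arrival moves the trip law by exactly $\eta$ in relative entropy, and the chain rule distributes this amount over the pairs. We use $\mathrm{KL}(q\|r)=\sum q\log(q/r)$, which remains nonnegative when $r$ is a sub-probability.

**Lemma 6.1 (Entropy budget).** *We have $\sum_{s,a}d^\nu(s,a)\mathrm{KL}(Q_{s,a}\|P_{s,a})\le\eta$. For admissible $\pi$,*
$$\log\frac1{p^\pi}+\mathrm{KL}(\mathbb Q^\pi\|\mathbb P^\pi_{\rm arr})=\sum_{s,a}d^\pi(s,a)\mathrm{KL}(Q_{s,a}\|P_{s,a}).\tag{5}$$

For learning, (1) shows that at a logged pair the samples inside $\widehat L_{s,a}z$ have mean
$$W_{s,a}z=\frac{e^{-\lambda c(s,a)}}{h(s)}\sum_{s'}P(s'|s,a)h(s')z(s').\tag{6}$$
This is the true Bellman operator conjugated by the unknown function $h$. The conjugation does not change which action is best. The next lemma controls the sampling error without a bound on $z$.

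**Lemma 6.2 (Scale-free confidence bound).** *Let $(Y_i,F_i)_{i\le m}$, $m\ge1$, be independent copies of a finitely valued pair with $Y\ge0$ and $F\in[0,1]$.*

*(a) With probability at least $1-2e^{-\iota}$, either $\Phi((Y_i)_i)=0$ or $\Phi((Y_i)_i)<\mathbb EY$.*

*(b) If $\sigma=\sqrt{\mathbb E[Y^2]\iota/m}>0$, then with probability at least $1-3e^{-\iota}$,*
$$\Phi\big((Y_i(F_i-t)_+)_i\big)>\mathbb E[Y(F-t)]-8\sigma\qquad\text{for all }t\in[0,1].$$

**Why there is no burn-in.** A state can have a large expected count and yet be missing from most logs, because its visits come in rare long bursts. Let $\alpha(s)$ be the probability that a logged trip visits $s$. A covered policy seldom meets any state with small $\alpha$.

**Lemma 6.3 (Last-exit inequality).** *If $\Gamma(\pi)<\infty$, then under the tilted law of $\pi$,*
$$\mathbb E\max_{t:\,s_t\ne g}\alpha(s_t)^{-1/2}\le\Gamma(\pi).$$

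Ignoring rarely visited states therefore costs no more than the main error term. On the remaining states, Lemma 6.2(a) gives pessimism, and Lemma 6.2(b) gives accuracy through a maximum principle.

## 7 Discussions

### 7.1 Scope

The logger is stationary, and the filter is arrival itself. A time limit is covered only if elapsed time is part of the state. Our objectives do not include costs paid on lost trips.

### 7.2 Future directions

Theorem 4.1 concerns the limit of the iteration, and we do not bound its running time. The logarithmic gap to Theorem 5.1 remains open. We do not claim that the term $S^2A$ in Theorem 3.3 is optimal. The example in Theorem 3.2 uses $O((C\eta)^{-3/2})$ states, so smaller models may have smaller bias.

## 8 Conclusion

A log of arrivals always looks like the log of a proper policy. Its concentrability determines exactly the exponent by which hidden failures can be amplified, and it determines the worst-case order of the bias in cost. Recorded propensities make optimal learning possible again, with a sample complexity that is necessarily linear in the trip length.

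## References

- Agarwal, Kakade and Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. COLT.
- Boucheron, Lugosi and Massart (2013). *Concentration Inequalities*. Oxford University Press.
- Brandfonbrener, Bietti, Buckman, Laroche and Bruna (2022). When does return-conditioned supervised learning work for offline reinforcement learning? arXiv:2206.01079.
- Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*
- Dayan and Hinton (1997). Using expectation-maximization for reinforcement learning. *Neural Computation*.
- Duchi and Namkoong (2019). Variance-based regularization with convex objectives. *JMLR*.
- Kolobov, Mausam and Weld (2012). A theory of goal-oriented MDPs with dead ends. UAI.
- Levine (2018). Reinforcement learning and control as probabilistic inference: tutorial and review. arXiv:1805.00909.
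- Li, Shi, Chen, Chi and Wei (2024). Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*.
- Paster, McIlraith and Ba (2022). You can't count on luck: why decision transformers and RvS fail in stochastic environments. NeurIPS.
- Precup, Sutton and Singh (2000). Eligibility traces for off-policy policy evaluation. ICML.
- Rashidinejad, Zhu, Ma, Jiao and Russell (2021). Bridging offline reinforcement learning and imitation learning: a tale of pessimism. NeurIPS.
- Russo (2026). Success conditioning as policy improvement: the optimization problem solved by imitating success. arXiv:2601.18175.
- Sarangi and Sinha (2026). Learning from failures: when contrastive post-training beats success conditioning. arXiv:2611.39411.
- Yin, Chen, Wang and Wang (2022). Offline stochastic shortest path: learning, evaluation and towards optimality. arXiv:2206.04921.
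- Zurek and Chen (2026). Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

## A Proofs for evaluation

### A.1 Proof of Proposition 2.1

Along a path from $s_0$ to $g$, the factors in (1) telescope to give $\prod\nu Q=p^{-1}\prod\mu P$. Hence $\mathbb Q^\nu=\mathbb P^\mu_{\rm arr}$. This law arrives surely and visits each logged state with positive probability, so $\nu$ is proper.

In (2), $\mu_k$ is a policy because $u(s)=\sum_a\nu(a|s)u(s,a)$. The row $P_k(\cdot|s,a)$ has mass $1-k(s,a)/u(s,a)$. Along a path from $s$ to $g$, we have $\prod\mu_kP_k=u(s)^{-1}\prod\nu Q$. Summing over paths gives $h(s)=1/u(s)$, and then $h(s,a)=1/u(s,a)$. Substitution in (1) returns $(Q,\nu)$. ∎

### A.2 Proofs of Lemma 6.1 and Theorem 3.1

On every logged path, $\log(\prod\nu Q/\prod\mu P)=\eta$. Taking the expectation under $\mathbb Q^\nu$ gives
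$$\eta=\sum_sd^\nu(s)\mathrm{KL}\big(\nu(\cdot|s)\|\mu(\cdot|s)\big)+\sum_{s,a}d^\nu(s,a)\mathrm{KL}(Q_{s,a}\|P_{s,a}).$$
The first sum is nonnegative, which proves the first claim of the lemma.

For admissible $\pi$, the action probabilities cancel in $\mathbb Q^\pi/\mathbb P^\pi$. The expected logarithm of this ratio is therefore the right side of (5). On arriving paths $\mathbb P^\pi=p^\pi\mathbb P^\pi_{\rm arr}$, which gives the left side. This argument for (5) applies to any stochastic kernel supported within $P$ in which $\pi$ arrives surely.

The lemma implies
$$\log(1/p^\pi)+\mathrm{KL}(\mathbb Q^\pi\|\mathbb P^\pi_{\rm arr})\le C(\pi)\eta,\tag{7}$$
and (3) follows.

*Exactness on each instance.* Let the pair $x$ attain $C(\pi)$, and take $k=\varepsilon\mathbf 1_x$ in (2). Then $\eta=\log(1+\varepsilon d^\nu(x))$. The kernel $P_k$ has the same support as $Q$, so $\pi$ terminates almost surely. It is killed only at $x$, with probability $\varepsilon/u(x)$ per visit.

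As $\varepsilon\to0$, we have $u\to1$ and $P_k\to Q$. The expected number of visits to $x$ tends to $d^\pi(x)$, by continuity of matrix inversion on the states reachable by $\pi$. Hence $1-p^\pi=\varepsilon d^\pi(x)(1+o(1))$, and $\log p^\pi/\log p\to C(\pi)$.

*Tightness at each $p$.* Take a line of $\ell$ stages, and put $r=p^{1/\ell}$ and $q=(1+C(1/r-1))^{-1}$. At each stage, a safe action advances surely. A risky action advances with probability $q$ and otherwise kills the trip. Give the two actions propensities $r(1-1/C)$ and $r/(Cq)$, which sum to one.

The logger survives each stage with probability $r$, and $\nu(\text{risky})=1/C$. The always-risky policy thus has $C(\pi)=C$ and $p^\pi=q^\ell\to p^C$ as $\ell\to\infty$. ∎

### A.3 Proof of Theorem 3.2

**Upper bound.** Both trip laws are Markov, and $Z^2\le2\sum_tc_t\sum_{j\ge t}c_j$, where $c_t=c(s_t,a_t)$. So $\mathbb EZ^2\le2B\,\mathbb EZ\le2B^2$ under each. Write their mass functions as $q_1=\mathbb Q^\pi$ and $q_2=\mathbb P^\pi_{\rm arr}$. By Cauchy–Schwarz,
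$$\Big|\sum Z(q_1-q_2)\Big|^2\le2\sum Z^2(q_1+q_2)\cdot\sum(\sqrt{q_1}-\sqrt{q_2})^2\le8B^2\,\mathrm{KL}(q_1\|q_2).$$
Now apply (7).

**The apparent model for the lower bound.** Put
$$\kappa=\frac{C(e^\eta-1)}2\in\Big[\frac{C\eta}2,\frac12\Big],\qquad R=\lfloor\kappa^{-1/2}\rfloor,\qquad\ell=R^2.$$
Apart from $s_0$, the states are pairs $(i,y)$ with a level $0\le i\le2\ell+2$ and an integer score $|y|\le R$.

At $s_0$, the action *enter* leads to $(0,0)$ and the action *skip* leads to $g$. At level $2\ell+2$, the only action leads to $g$ and costs $(1+y/R)/2$. All other costs are zero. Levels $0,\dots,2\ell+1$ form a ring with two actions, *forward* and *back*.

Forward raises the level by one with probability $1/2$, and otherwise leaves it unchanged. If $i<\ell$ and $|y|<R$, the score changes by $+1$ in the first case and by $-1$ in the second. Otherwise the score stays fixed.

The target $\pi$ enters and always moves forward. It makes two expected visits to each ring level, so $\rho_i(y)=d^\pi((i,y))/2$ is a distribution. Remove the states that $\pi$ never visits.

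Back leaves the state unchanged with probability $1/2$. Otherwise it moves to level $j=i-1\pmod{2\ell+2}$ and draws a new score from $\rho_j$. The policy $\nu$ enters with probability $1/C$ and is uniform on the ring. It is proper.

Assigning mass $d^\pi(s)$ to back at every ring state $s$ gives a circulation. Indeed, $(i,y)$ receives half its mass from itself and half from the next level of the ring. Add this circulation to the flow of $\pi$, divide by $C$, and put mass $1-1/C$ on skip. The result solves the flow equations of $\nu$. Thus $d^\nu=d^\pi/C$ on every pair used by $\pi$, and $C(\pi)=C$.

Under $\mathbb Q^\pi$ the score is a bounded martingale, so $V^\pi_Q=1/2$.

**The biased world.** In (2), take $k=\kappa$ on the back actions at level $\ell$, and $k=0$ elsewhere. Then $1/p=1+2\kappa/C=e^\eta$. The target never uses these actions, so $p^\pi=1$.

Under $\nu$, the level is a lazy symmetric walk. Hence $u$ depends only on the level, and solves
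$$u_i=\tfrac12u_i+\tfrac14(u_{i-1}+u_{i+1})+\tfrac\kappa2\mathbf 1\{i=\ell\},\qquad u_{-1}=u_{2\ell+1},\qquad u_{2\ell+2}=1.$$
The solution is $u_i=1+\kappa\min\{i+2,\,2\ell+2-i\}\in[1,3]$. By (2), whenever the score moves under $\pi$, its conditional drift is
$$\frac{u_{i+1}-u_i}{u_{i+1}+u_i}\in\Big[\frac\kappa6,\frac\kappa2\Big].$$

Let $\tau$ be the number of score moves and $y_\infty$ the final score. Summing conditional increments gives
$$\mathbb Ey_\infty\ge\frac\kappa6\mathbb E\tau,\qquad\mathbb Ey_\infty^2\le(1+R\kappa)\mathbb E\tau\le2\mathbb E\tau.$$
Either $|y_\infty|=R$ or $\tau\ge\ell$. So $y_\infty^2+\tau\ge R^2$, and $\mathbb E\tau\ge R^2/3$. Therefore
$$V^\pi_{\rm arr}-V^\pi_Q=\frac{\mathbb Ey_\infty}{2R}\ge\frac{\kappa R}{36}\ge\frac{\sqrt\kappa}{72}\ge\frac{\sqrt{C\eta}}{102}.$$

**The unbiased world.** Take $k=2\kappa$ on enter and zero elsewhere. This gives the same $p$ and leaves all later transitions unchanged, so $\mathbb P^\pi_{\rm arr}=\mathbb Q^\pi$. ∎

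### A.4 Proof of Theorem 3.3

Let $\Lambda=\sum_xN(x)\mathrm{KL}(\widehat Q_x\|P_x)$, where $x$ ranges over observed pairs. By (5) applied to $\widehat Q$,
$$\log(1/p^\pi)+\mathrm{KL}(\widehat{\mathbb Q}^\pi\|\mathbb P^\pi_{\rm arr})\le\widehat C(\pi)\Lambda/n$$
for all the policies in question. By the arguments above, it suffices to prove $\Lambda\le n\eta_n$.

Draw a kernel with independent rows, each uniform on the simplex over the $S+1$ successors. Let $\mathbb M$ be the resulting law of $n$ trips under $\mu$. For a log $\mathcal D$, with unindexed products running over its steps,
$$\mathbb M(\mathcal D)=\Big(\prod\mu\Big)\prod_x\frac{S!\prod_{s'}N(x,s')!}{(N(x)+S)!}\ge(N+1)^{-S^2A}\prod\mu\widehat Q.$$
Here we used that a multinomial probability is at most one and that $\binom{N(x)+S}{S}\le(N+1)^S$.

The actual probability of $\mathcal D$ is $e^{n\eta}\prod\mu P$. The ratio of $\mathbb M(\mathcal D)$ to it has expectation at most one, and is at least $e^{\Lambda-n\eta}(N+1)^{-S^2A}$. Markov's inequality completes the proof. ∎

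## B Key lemmas for learning

The standard inequalities (T1)–(T3) are stated in Appendix E.

### B.1 Proof of Lemma 6.2

**(a)** Suppose first that $m\Pr(Y>0)\le3\iota$. By (T1), the vector $v_i=\mathbf 1\{Y_i>0\}$ is feasible except with probability $e^{-\iota}$. In that case $\Phi=0$.

Otherwise, continuity gives $b>0$ such that $v=\min\{Y/b,1\}$ satisfies $m\mathbb Ev^2=3\iota$. By (T1), the vector $(v_i)$ is feasible except with probability $e^{-\iota}$. The variable $X=(1-v)Y=bv(1-v)$ satisfies
$$0\le X\le b/4,\qquad m\mathbb EX^2\le3b^2\iota,\qquad m\mathbb EX\le m\mathbb EY-3b\iota.$$
The last inequality uses $vY\ge bv^2$. By (T3), except with a further probability $e^{-\iota}$,
$$m\Phi\le\sum_iX_i\le m\mathbb EY-(3-\sqrt6-\tfrac16)b\iota<m\mathbb EY.$$

**(b)** Let $b=m\sigma/\iota$ and $X=\min\{Y,b\}$. Then $\mathbb E(Y-X)\le\mathbb EY^2/(4b)=\sigma/4$ and $m\mathbb EX^2\le\iota b^2$. By (T2), (T3) and (T1) respectively, with probability at least $1-3e^{-\iota}$,
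$$\frac1m\sum X_iF_i\ge\mathbb E[YF]-(\tfrac14+\sqrt2)\sigma,\qquad\frac1m\sum X_i\le\mathbb EY+(\sqrt2+\tfrac23)\sigma,\qquad\sum X_i^2\le3\iota b^2.$$
For every $t\in[0,1]$, monotonicity of $\Phi$ and Cauchy–Schwarz give
$$\Phi\big((Y_i(F_i-t)_+)_i\big)\ge\frac1m\sum X_i(F_i-t)-\frac{\sqrt{6\iota}}m\Big(\sum X_i^2\Big)^{1/2}.$$
The subtracted term is at most $\sqrt{18}\,\sigma$. Finally, $\frac14+2\sqrt2+\frac23+\sqrt{18}<8$. ∎

### B.2 Proof of Lemma 6.3

Put $\phi(s)=\alpha(s)^{-1/2}$ on logged states, and $\phi(g)=0$. Fix a logged state $s$. Let $\beta(s')$ be the probability that $(Q,\nu)$ visits $s$ when started at $s'$, so that $\beta(s)=1$ and $\beta(g)=0$.

For $s'\ne g$, the Markov property gives $\alpha(s)\ge\alpha(s')\beta(s')$. Hence, for every successor $s'$ including $g$,
$$(\phi(s)-\phi(s'))_+^2\le(\phi(s)^2-\phi(s')^2)_+\le\frac{1-\beta(s')}{\alpha(s)}.$$
The sum $\sum_{a,s'}d^\nu(s,a,s')(1-\beta(s'))$ is the expected number of last exits from $s$, which equals $\alpha(s)$. It follows that
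$$\sum_{a,s'}d^\nu(s,a,s')(\phi(s)-\phi(s'))_+^2\le1.\tag{8}$$

Since $\Gamma(\pi)<\infty$, the tilted law uses only logged transitions. On any path ending at $g$, we have $\max_t\phi(s_t)\le\sum_t(\phi(s_t)-\phi(s_{t+1}))_+$. Taking expectations,
$$\mathbb E\max_t\phi(s_t)\le\sum_s\sum_{s'}\bar d^\pi(s,\pi(s),s')(\phi(s)-\phi(s'))_+.$$
Cauchy–Schwarz and (8), applied at each $s$, bound this by $\Gamma(\pi)$. ∎

### B.3 Visit counts

Let $n_0=n/2$. Call a logged state *frequent* if $n_0\alpha(s)\ge64\iota$, and *rare* otherwise.

**Lemma B.1.** *With probability at least $1-4Se^{-\iota}$, Algorithm 1 makes no reset, and $m(s)\ge n_0d^\nu(s)/12$ at every frequent state.*

*Proof.* Fix a logged state $s$, and write $\alpha=\alpha(s)$ and $d=d^\nu(s)$. If $n_0\alpha<16\iota$, then (T1) gives $M_1(s)<32\iota$, and hence $m(s)=0$, except with probability $e^{-\iota}$.

Suppose $n_0\alpha\ge16\iota$. The number $X$ of visits in one trip is zero with probability $1-\alpha$. Otherwise it is geometric on $\{1,2,\dots\}$ with parameter $q=\alpha/d$. Therefore
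$$\mathbb EX^2\le2d^2/\alpha,\qquad\mathbb Ee^{qX/2}\le\mathbb E(1-q/2)^{-X}=1+\alpha.$$
By (T2), each half has at least $n_0d/2$ visits, except with probability $e^{-\iota}$ per half. By Markov's inequality, $N_1(s)\le3n_0d$ except with probability $e^{-n_0\alpha/2}\le e^{-\iota}$.

On these events, $\lceil N_1(s)/6\rceil$ is at least $n_0d/12$ and at most the integer count in the second half. If $s$ is frequent, (T1) also gives $M_1(s)\ge32\iota$ except with probability $e^{-\iota}$. A union bound finishes the proof. ∎

## C Proof of Theorem 4.1

**Step 1: independent samples.** Give each logged state $s$ an independent infinite sequence of i.i.d. outcomes $(a,s')$ with law $\nu(a|s)Q(s'|s,a)$. Generate the second half by reading the next unused outcome at each visit. By Proposition 2.1, this has the correct law.

We analyze the version of the algorithm that makes no reset and uses the first $m(s)$ entries of each sequence. It agrees with Algorithm 1 on the event of Lemma B.1. Given the first half, its sample sizes are fixed and all its samples are independent. Unlogged states have value zero throughout.

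**Step 2: pessimism.** Consider first the iteration on logged states with a cap:
$$z(s)\leftarrow\min\Big\{\frac2{h(s)},\ \max_a\widehat L_{s,a}z\Big\}.$$
It increases from zero to a fixed point $z^\circ$.

Fix a logged pair $(s,a)$. For $w>0$, let $z^{s,w}$ be the limit of the capped iteration with coordinate $s$ held at $w$. It does not depend on the samples at $s$.

By homogeneity, $f_w=z^{s,w}/w$ is the limit of the same iteration with value $1$ at $s$, value $1/w$ at $g$, and caps $2/(wh)$. Thus $f_w$ is coordinatewise nonincreasing in $w$.

Let $U=\{w>0:W_{s,a}f_w\le1\}$. If $U$ is nonempty, put $f^*=\sup_{w\in U}f_w$ on the support of $Q_{s,a}$. Monotone convergence gives $W_{s,a}f^*\le1$, so $f^*$ is finite there.

Condition on the samples at the other states. Lemma 6.2(a) gives $\widehat L_{s,a}f^*<1$ except with probability $2e^{-\iota}$, and this is trivial if $m(s)=0$. Then $\widehat L_{s,a}f_w<1$ for all $w\in U$. So, except with probability $2SAe^{-\iota}$, all logged pairs satisfy
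$$\widehat L_{s,a}f_w\ge1\ \Longrightarrow\ W_{s,a}f_w>1\qquad\text{for every }w>0.\tag{9}$$

Let $\pi^\circ$ be any greedy policy for $z^\circ$. Suppose $w=z^\circ(s)>0$. By induction, the iterates with $s$ held at $w$ lie above the original capped iterates and below $z^\circ$. Hence $z^{s,w}=z^\circ$. Since $\widehat L_{s,\pi^\circ(s)}z^\circ\ge w>0$, the pair $(s,\pi^\circ(s))$ is logged, and (9) gives $W_{s,\pi^\circ(s)}z^\circ>z^\circ(s)$.

Put $y=hz^\circ$, extended by zero to unlogged states. By (6),
$$y(s)<e^{-\lambda c(s,\pi^\circ(s))}P_{s,\pi^\circ(s)}y\qquad\text{whenever }s\ne g\text{ and }y(s)>0.$$
The function $J^{\pi^\circ}$ satisfies the corresponding equality and agrees with $y$ at $g$. If $\Delta=\max(y-J^{\pi^\circ})$ were positive, subtracting the two relations at a maximizer would give $\Delta<\Delta$. Therefore $hz^\circ\le J^{\pi^\circ}\le1$.

In particular, the cap is never active. So the algorithm converges to $\widehat z=z^\circ$, and $p\widehat z(s_0)\le J^{\widehat\pi}(s_0)$.

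**Step 3: accuracy.** We may assume $\Gamma(\pi)<\infty$. The tilted law of $\pi$ is the Markov chain
$$\bar P(s'|s)=e^{-\lambda c(s,\pi(s))}P(s'|s,\pi(s))\frac{J^\pi(s')}{J^\pi(s)}.$$
It reaches $g$ almost surely and uses only logged transitions. Let $\mathcal S^\pi$ be the set of non-goal states it can visit. Let $\gamma(s)$ be the summand of $\Gamma(\pi)$ at $s$. On $\mathcal S^\pi$, define the deterministic functions
$$b(s)=8\sqrt{\frac{12\iota}{n_0}}\,\frac{\gamma(s)}{\bar d^\pi(s)},\qquad D(s)=\mathbb E^{\bar P}_s\sum_tb(s_t)+\Pr\nolimits^{\bar P}_s(\text{visit a rare state}),\qquad f=(1-D)_+.$$
Set $b(g)=D(g)=0$ and $f(g)=1$, and let $f=0$ at all other states. If $s\ne g$ and $f(s)>0$, then $s$ is frequent and
$$f(s)=1-b(s)-\bar P_sD\le\bar P_sf-b(s).\tag{10}$$

Put $z^\pi=J^\pi/h$. For an outcome $(a,s')$ at $s\in\mathcal S^\pi$, define
$$Y=\mathbf 1\{a=\pi(s)\}\frac{e^{-\lambda c(s,a)}z^\pi(s')}{\mu(a|s)z^\pi(s)}=\frac{\mathbf 1\{a=\pi(s)\}\bar P(s'|s)}{\nu(a|s)Q(s'|s,a)},\qquad F=f(s').$$
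Then
$$\mathbb EY=1,\qquad\mathbb E[YF]=\bar P_sf,\qquad\mathbb EY^2=d^\nu(s)\gamma(s)^2/\bar d^\pi(s)^2.$$
Apply Lemma 6.2(b) at every $s\in\mathcal S^\pi$ with $m(s)\ge1$. The total failure probability is at most $3Se^{-\iota}$. On the event of Lemma B.1, we have $8\sigma\le b(s)$ at frequent states.

Let $r=\widehat z/z^\pi$ on $\mathcal S^\pi\cup\{g\}$. Suppose that $t=\max(f-r)$ is positive, and let $s$ attain it. Then $s\ne g$, $t\le1$, $f(s)>0$, and $r\ge(f-t)_+$ everywhere. The fixed-point equation, the monotonicity and homogeneity of $\Phi$, and (10) give
$$r(s)\ge\Phi\big((Y_i(F_i-t)_+)_i\big)>\bar P_sf-t-b(s)\ge f(s)-t=r(s).$$
This is a contradiction. Hence $r\ge f$, and $p\widehat z(s_0)\ge(1-D(s_0))J^\pi(s_0)$.

By Lemma 6.3 and Markov's inequality, the tilted chain visits a rare state with probability at most $8\Gamma(\pi)\sqrt{\iota/n_0}$. Consequently,
$$D(s_0)\le(8\sqrt{12}+8)\,\Gamma(\pi)\sqrt{\iota/n_0}\le51\,\Gamma(\pi)\sqrt{\iota/n}.$$
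The failure probabilities sum to at most $(4S+2SA+3S)e^{-\iota}\le\delta$. ∎

## D Proofs of the lower bounds

### D.1 Proof of Theorem 5.1

We use Assouad's method. Put
$$K=S-1,\qquad H=\frac{T-1}2,\qquad\beta=\frac2C,\qquad\theta=\min\Big\{\frac1{2H},\sqrt{\frac{CK}{8nH}}\Big\}\le\frac12.$$

**The worlds.** At $s_0$, every action leads to $g$ with probability $1/(H+1)$, and otherwise to a uniform state $j\in\{1,\dots,K\}$. Both $\mu$ and $\pi^\star$ use one fixed action there. At $j$, the actions $+,-,0$ have propensities $\beta,\beta,1-2\beta$.

In world $v\in\{+,-\}^K$, action $v_j$ returns from $j$ to $s_0$ surely. Every other action returns with probability $1-\theta$ and otherwise kills the trip.

For a policy $\pi$, let $\rho(\pi)=K^{-1}\sum_j(1-\pi(v_j|j))$. The Bellman equation gives
$$p^\pi=\frac1{1+H\theta\rho(\pi)}.\tag{11}$$
Thus $p\ge2/3$, and $p$ does not depend on $v$. The policy $\pi^\star(j)=v_j$ arrives surely, with mean length $2H+1=T$.

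**Coverage.** Without filtering, $\mu$ makes $(H+1)p$ expected visits to $s_0$ and $Hp/K$ to each $j$. Conditioning on arrival multiplies the count of a transition into $s'$ by $h(s')/p$. This gives the following counts.

| Transition | $\bar d^{\pi^\star}$ | $d^\nu$ |
|---|---|---|
| $s_0\to g$ | $1$ | $1$ |
| $s_0\to j$ | $H/K$ | $Hh(j)/K$ |
| $(j,v_j)\to s_0$ | $H/K$ | $Hp\beta/K$ |
| $(j,-v_j)\to s_0$ | $0$ | $Hp\beta(1-\theta)/K$ |

Since $h(j)\ge(1-\theta)p\ge1/3$, we obtain $\bar C(\pi^\star)\le\max\{3,3C/4\}\le C$.

**Testing.** Let $v$ and $v'$ differ only at $j$. The log-likelihood ratio of an arriving trip is $\log\frac1{1-\theta}$ times the difference between its counts of $(j,v_j)$ and $(j,-v_j)$. The divergence between the two logs is therefore
$$n\frac{Hp\beta\theta}K\log\frac1{1-\theta}\le\frac{4nH\theta^2}{CK}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. So the expected probability of a wrong action at $j$, averaged over these two worlds, is at least $1/4$.

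Averaging over $j$ and $v$ gives a world with $\mathbb E\rho(\widehat\pi)\ge1/4$. In it, $\rho(\widehat\pi)\ge1/8$ with probability at least $1/7$. On that event, (11) and the bounds $K\ge S/2$ and $H\ge T/3$ give
$$1-p^{\widehat\pi}\ge\frac{H\theta}{12}\ge\frac1{84}\min\Big\{1,\sqrt{\frac{SCT}n}\Big\}.$$

**Unfiltered logs.** A trip is killed at $(j,-v_j)$ with probability $Hp\beta\theta/K\ge H\theta/(CK)$. At each $j$, choose an action in $\{+,-\}$ that was never seen to fail. By (11), the expected loss is at most
$$H\theta\,e^{-nH\theta/(CK)}\le CK/n.\qquad∎$$

### D.2 Proof of Proposition 5.2

Let $\varepsilon=1/(3n)$. At $s_1$, an action of propensity $\varepsilon$ leads to $g$, and the others kill the trip. At $s_0$ there are three actions.

- Action $a_0$ has propensity $1-2\varepsilon$. It leads to $s_1$ with probability $1/4$ and otherwise kills the trip.
- Actions $a_1$ and $a_2$ each have propensity $\varepsilon$ and lead to $g$ with probability $1/4$. In world $i$, the remaining mass of $a_i$ goes to $s_1$, while that of the other action is killed.

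In world $i$, the optimal policy plays $a_i$ and arrives surely within two steps. Any other first action arrives with probability at most $1/4$.

Both worlds have $p=3\varepsilon/4+\varepsilon^2/4\le\varepsilon$. For each of the two optimal pairs, $\mu$ uses that pair and arrives with probability at least $\varepsilon/4$. Each pair thus has $d^\nu\ge1/4$, which gives the coverage bound.

The two laws of an arrival differ only on trips that use $(s_0,a_i,s_1)$. These have probability $3\varepsilon^2/(4p)\le\varepsilon$. The logs are therefore within total variation $1/3$. In one of the worlds, the expected loss is at least $\frac34\cdot\frac{1-1/3}2=\frac14$. ∎

## E Technical lemmas

We use the following standard bounds (see Boucheron et al., 2013, Chapter 2).

**(T1)** Let $X$ be a sum of independent $[0,1]$-valued variables with $\mathbb EX\le x$. Then $\Pr(X\ge2x)\le e^{-x/3}$ and $\Pr(X\ge3x)\le e^{-x}$. Also $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$.

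**(T2)** Let $X_1,\dots,X_m$ be i.i.d. and nonnegative. With probability at least $1-e^{-\iota}$,
$$\sum_iX_i\ge m\mathbb EX_1-\sqrt{2m\mathbb E[X_1^2]\iota}.$$

**(T3)** If in addition $X_1\le b$, then with probability at least $1-e^{-\iota}$,
$$\sum_iX_i\le m\mathbb EX_1+\sqrt{2m\mathbb E[X_1^2]\iota}+\tfrac23b\iota.$$
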